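\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Twyn}{T_{\mathsf{Wyn}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{^{\mathsf T}}

\begin{document}

\title{Tightness of the Wyner Common Information Bound for Equality with Independent Full-Support Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wyner common information yields a lower bound on the zero-error information complexity of a function of independent inputs. Rajakrishnan, Sundara Rajan and Prabhakaran showed that it is tight for equality (EQ) of two uniform ternary symbols, and placed two bit EQ between 2.5 and 2.75 bits. We find all the cases in which the bound is tight for EQ with independent inputs of full support. On two symbols it is always tight. On three symbols it is tight exactly on some explicit two-parameter families of distributions. On four or more symbols it is never tight. For two bit EQ with independent uniform inputs we improve both known bounds, to 2.5765 and 2.7146; the exact value remains open. We also show that, for any function of independent full-support inputs, the Wyner bound is tight whenever a protocol with two messages is optimal.
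\end{abstract}

\section{Introduction}
Alice holds $X$, Bob holds $Y$, and both must learn $Z=f(X,Y)$ without error. A protocol with transcript $M$ has {\em information cost} $I(X;M|Y)+I(Y;M|X)$. The infimum of this cost is the {\em information complexity} $IC_{XY}(Z)$, which is also the optimal rate for computing many independent copies of $Z$ with vanishing error~\cite{MaIs13}. It can be approximated by an algorithm~\cite{BS15}, but few exact values are known. Even for the AND of two bits, optimality requires an unbounded number of messages~\cite{MaIs13,BGPW13}.

A lower bound that makes no reference to protocols was developed in~\cite{PP14,RSP16} from Wyner's common information~\cite{Wyner75}. Let $\Twyn(U;V)$ be the infimum of $I(U;Q|V)+I(V;Q|U)$ over Markov chains $U-Q-V$. For independent inputs, $IC_{XY}(Z)$ is at least
\[
W_{XY}(Z)=\Twyn(XZ;YZ)+I(X;Z|Y)+I(Y;Z|X).
\]
We call this the {\em Wyner bound}, and say that it is {\em tight} if it equals $IC_{XY}(Z)$.

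Rajakrishnan, Sundara Rajan and Prabhakaran~\cite{RSP16} evaluated the bound for the equality function (EQ) with uniform inputs on $k$ symbols. For $k=3$ they found it to be tight. For $k=4$, a problem that they attribute to Watanabe, the bound is $2.5$, and they gave a randomized protocol of cost $2.75$. We know of no later improvement of either number. This leaves open whether the ternary example extends to other alphabets or distributions. Our first result answers this for all independent inputs of full support.

\begin{theorem}\label{thm:class}
Let $X\sim p$ and $Y\sim q$ be independent, each with full support on $\{1,\dots,k\}$, and let $Z$ be the indicator of $X=Y$.
\begin{enumerate}
\item For $k=2$ the Wyner bound is always tight.
\item For $k=3$ it is tight if and only if $p$ is uniform, or $q$ is uniform, or after a common relabelling of the symbols
\begin{equation}\label{eq:family}
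p_2=p_3,\quad q_2=q_3,\quad \max(p_1,q_1)\ge\tfrac13 .
\end{equation}
In these cases
\begin{equation}\label{eq:value}
IC_{XY}(Z)=H(X)+H(Y)-\Pr[X\ne Y].
\end{equation}
\item For $k\ge4$ it is never tight.
\end{enumerate}
\end{theorem}

\begin{example}[non-uniform ternary EQ]
If $p=(\frac12,\frac14,\frac14)$ and $q=(\frac15,\frac25,\frac25)$, the bound is tight and $IC_{XY}(Z)=\log5$. If both inputs have distribution $(\frac15,\frac25,\frac25)$, it is not tight.
\end{example}

Theorem~\ref{thm:class} shows that the answer for two bit EQ is not $2.5$. The next result quantifies this and shows that the answer is not $2.75$ either. Logarithms are to base $2$, and $H_2$ is the binary entropy function.

\begin{theorem}\label{thm:four}
For EQ with independent uniform inputs on four symbols,
\begin{align*}
IC_{XY}(Z)&\ge 2+\tfrac14\log3+\tfrac18\log e>2.5765,\\
IC_{XY}(Z)&\le \tfrac{73}{18}-\tfrac38\left(\log6+H_2(\tfrac49)\right)<2.7146 .
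\end{align*}
\end{theorem}

The optimal protocol for uniform ternary EQ has two messages. This alone forces the Wyner bound to be tight, whatever the function.

\begin{theorem}\label{thm:two}
Let $f$ be any function on finite alphabets, and let $X,Y$ be independent with full support. If a protocol with two messages attains $IC_{XY}(Z)$, then the Wyner bound is tight.
\end{theorem}

Wyner common information is NP-hard to compute in general~\cite{BV26}, and our proofs of non-tightness never evaluate it. We take an optimal dual matrix, in the manner of Witsenhausen~\cite{Wit76}, and ask what it must look like if protocols are to approach the bound. For EQ, exponentiating its off-diagonal entries must give a doubly stochastic matrix (Lemma~\ref{lem:ds}). On four or more symbols no such matrix is dual feasible.

Several tools come from earlier work. We test protocols against separately convex functions, following Aumann and Hart~\cite{AH86} and Ma and Ishwar~\cite{MaIs13}. Products of positive parts are standard test functions in that subject~\cite{Tartar93,MP98}. Lemma~\ref{lem:local} is a form of the locality principle for directionally convex hulls due to Kirchheim and Matou\v{s}ek~\cite{Kir03,Mat01}; we prove it in Appendix~\ref{app:local}. Inequality~\eqref{eq:tail} plays, for each symbol, the role of the converse for AND in~\cite{MaIs13,BGPW13}.\footnote{We do not use Theorem~3 of~\cite{RSP16}, which keeps one auxiliary symbol per maximal bipartite clique. It fails as stated: a dependent pair with full support has one maximal clique but needs at least two symbols. The values computed there for EQ are unaffected.}

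\section{Problem Formulation}
Throughout, the alphabets are finite, and $X\sim p$ and $Y\sim q$ are independent with full support. A protocol uses private randomness and has finitely many messages over finite alphabets, with no bound on their number. We abbreviate $IC_{XY}(Z)$ and $W_{XY}(Z)$ to $IC$ and $W$. We write $e_i$ for the point mass at $i$, and $t^+=\max(t,0)$.

A {\em state} is a pair $(a,b)$ of distributions, one on each alphabet. Given any part of the transcript the inputs remain independent, so their conditional law is a state. A message from Alice leaves $b$ unchanged and replaces $a$ by a random distribution with mean $a$. A message from Bob does the reverse.

A state is {\em terminal} if $f$ is constant on the rectangle $\operatorname{supp}a\times\operatorname{supp}b$. The terminal states form a compact set. Since both parties learn $Z$, the final state $(a_M,b_M)$ of a protocol is terminal. The cost of the protocol is
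\begin{equation}\label{eq:cost}
H(p)+H(q)-\E\left[H(a_M)+H(b_M)\right].
\end{equation}
We call the expectation in \eqref{eq:cost} its {\em residual entropy}.

For a nonnegative matrix $\mu$, let $\Psi(\mu)$ be the supremum of $\sum_n w_n(H(a^n)+H(b^n))$ over finite decompositions $\mu=\sum_n w_n a^n(b^n)\tr$ with $w_n\ge0$ and $(a^n,b^n)$ terminal. The chain $XZ-Q-YZ$ holds exactly when $X-Q-Y$ and $Q$ determines $Z$. Hence, as in~\cite{RSP16},
\begin{equation}\label{eq:wyner}
W=H(p)+H(q)-\Psi(pq\tr).
\end{equation}

\subsection{A dual description of the Wyner bound}
The function $\Psi$ is finite, concave and positively homogeneous, and $pq\tr$ is an interior point of its domain. Fix a supergradient $\Lambda$ at this point. By homogeneity, $\Psi(\mu)\le\sum_{x,y}\Lambda_{xy}\mu_{xy}$ for all $\mu\ge0$, with equality at $pq\tr$. The {\em slack}
\begin{equation}\label{eq:slack}
s(a,b)=a\tr\Lambda b-H(a)-H(b)
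\end{equation}
is therefore nonnegative at terminal states. Since $\E[a_Mb_M\tr]=pq\tr$, every protocol has cost
\begin{equation}\label{eq:gap}
W+\E\,s(a_M,b_M).
\end{equation}
A terminal state with zero slack is a {\em contact}. The set $\cT$ of contacts is compact.

\begin{lemma}\label{lem:max}
The support of a contact is a maximal rectangle on which $f$ is constant. There is an $\eta\in(0,1)$ such that every nonzero coordinate of every contact is at least $\eta$.
\end{lemma}
\begin{proof}
Suppose a row $x$ can be added to the support of a contact $(a,b)$. Then $((1-\epsilon)a+\epsilon e_x,b)$ is terminal and has slack $-H_2(\epsilon)+O(\epsilon)$, which is negative for small $\epsilon$. The same holds for columns, and the first claim follows.

A limit of contacts with a given support is a contact supported inside that rectangle, and by maximality on all of it. So the contacts with a given support form a compact set. There are finitely many supports, which gives $\eta$.
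\end{proof}

\subsection{Necessary conditions for tightness}
A {\em test function} is a continuous function of the state that is convex in $a$ for fixed $b$, and in $b$ for fixed $a$. If $u$ and $v$ are affine, then $\pm u(a)v(b)$ and $u(a)^+v(b)^+$ are test functions. So are sums and maxima of test functions. Applying Jensen's inequality to each message gives, for every protocol and test function $\phi$,
\begin{equation}\label{eq:jensen}
\phi(p,q)\le\E\,\phi(a_M,b_M).
\end{equation}
Let the {\em hull} $\cH$ be the set of states $z$ such that $\phi(z)\le0$ for every test function $\phi$ that is nonpositive on $\cT$. It is compact and contains $\cT$.

\begin{lemma}\label{lem:hull}
If $IC=W$, then $(p,q)\in\cH$. For every $z=(a,b)\in\cH$ there is a probability measure $\nu$ on $\cT$ such that $\phi(z)\le\int\phi\,d\nu$ for all test functions $\phi$. In particular, the product distributions of the contacts have mean $ab\tr$ under $\nu$.
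\end{lemma}
\begin{proof}
Suppose a test function satisfies $\phi\le0$ on $\cT$ and $\phi(p,q)=2\gamma>0$. The slack is bounded away from zero on the compact set of terminal states where $\phi\ge\gamma$. So $\phi\le\gamma+Ks$ at all terminal states, for some $K>0$. By \eqref{eq:gap} and \eqref{eq:jensen}, every protocol costs at least $W+\gamma/K$. This proves the first claim.

Let $z\in\cH$. The restrictions to $\cT$ of the functions $\phi-\phi(z)$ form a convex cone that contains no strictly negative function. The Hahn--Banach theorem separates it from the open cone of strictly negative continuous functions, and the Riesz representation theorem gives $\nu$. The test functions $\pm a_xb_y$ give the last claim.
\end{proof}

\begin{lemma}[locality]\label{lem:local}
Let $F\subseteq\cH$ be closed, and let $\phi$ be a test function that is positive somewhere on $F$. Then some $z\in F$ with $\phi(z)>0$ lies in $\cT$ or in the closure of $\cH\setminus F$.
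\end{lemma}

\section{Tightness of the Wyner Bound for EQ}
Let $f$ be EQ on $k$ symbols. For $k=2$ every terminal state is a pair of point masses, so $IC=W=H(p)+H(q)$. This is part~1 of Theorem~\ref{thm:class}. From now on $k\ge3$.

By Lemma~\ref{lem:max}, a contact either is $(e_i,e_i)$ or has support $S\times S^c$. We call it the {\em row star} of $i$ if $S=\{i\}$, and the {\em column star} of $j$ if $S^c=\{j\}$. Define a matrix $r$ by
\[
r_{ij}=2^{-\Lambda_{ij}}\quad(i\ne j),\qquad r_{ii}=0 .
\]
By Gibbs' inequality, the minimum of $s(e_i,b)$ over $b$ with $b_i=0$ is $-\log\sum_jr_{ij}$, and it is attained only when $b$ is proportional to row $i$ of $r$. So every row of $r$ has sum at most $1$. The row star of $i$ exists exactly when that sum is $1$, and it is then $(e_i,r_{i\cdot})$. The same statements hold for columns.

Our main test function is, for a symbol $l$ and $\tau\in(0,1)$,
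\begin{equation}\label{eq:hinge}
\phi_{l,\tau}(a,b)=(\tau-a_l)^+(\tau-b_l)^+-(\tau-a_l)(\tau-b_l).
\end{equation}
It takes the values
\begin{equation}\label{eq:values}
\phi_{l,\tau}=\begin{cases}
0&\text{if }a_l,b_l\le\tau,\\
-(1-\tau)^2&\text{if }a_l=b_l=1,\\
\tau(a_l+b_l-\tau)^+&\text{if }a_lb_l=0.
\end{cases}
\end{equation}
Thus a protocol that sometimes certifies $X=Y=l$ must also sometimes end with $Z=0$ and with one input very likely to be $l$. The decompositions in \eqref{eq:wyner} are under no such constraint.

\begin{lemma}\label{lem:ds}
If $IC=W$, then $r$ is doubly stochastic.
\end{lemma}
\begin{proof}
Let $R$ and $C$ be the sets of rows and columns of $r$ with sum $1$. We first show that for $(a,b)\in\cH$ and $l\ne m$,
\begin{equation}\label{eq:star}
\delta_l\,a_lb_l\le \mathbf 1_{l\in R}\,a_lb_m+\mathbf 1_{l\in C}\,a_mb_l,
\end{equation}
where $\delta_l=\eta\min(\eta,1-a_l,1-b_l)$.

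We may assume $\delta_l>0$. Put $\tau=\max(1-\eta,a_l,b_l)$ and take $\nu$ from Lemma~\ref{lem:hull}. Its mass at $(e_l,e_l)$ is $a_lb_l$. Let $\alpha$ and $\beta$ be its masses at the row star and the column star of $l$. At all other contacts both $l$-th coordinates are at most $1-\eta$, so $\phi_{l,\tau}$ vanishes there. By \eqref{eq:values},
\[
0=\phi_{l,\tau}(a,b)\le-(1-\tau)^2a_lb_l+\tau(1-\tau)(\alpha+\beta),
\]
and hence $(1-\tau)a_lb_l\le\alpha+\beta$. The entries $(l,m)$ and $(m,l)$ of $ab\tr$ give $\eta\alpha\le\mathbf 1_{l\in R}\,a_lb_m$ and $\eta\beta\le\mathbf 1_{l\in C}\,a_mb_l$. This proves \eqref{eq:star}.

Suppose now that $i\notin R$ and $j\notin C$. Applying \eqref{eq:star} to $(p,q)\in\cH$ shows that $i\ne j$. Let $F$ be the closure of
\[
\{(a,b)\in\cH:\ a_j+b_i>0\}.
\]
The test function $a_ib_j$ is positive at $(p,q)\in F$. Lemma~\ref{lem:local} gives a point $z\in F$ with $a_ib_j>0$ that is a contact or lies in the closure of $\cH\setminus F$. In both cases $a_j=b_i=0$ at $z$; for a contact this is because its two supports are disjoint.

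Moreover $a_i<1$ at $z$. Otherwise the measure $\nu$ for $z$ is carried by contacts with first component $e_i$. Since $i\notin R$, the only candidate is $(e_i,e_i)$, which contradicts $b_j>0$. Similarly $b_j<1$ at $z$.

So $\delta_i,\delta_j\ge c$ near $z$, for some $c>0$. At all points of $\cH$ near $z$, \eqref{eq:star} gives
\[
c\,a_ib_i\le a_jb_i,\qquad c\,a_jb_j\le a_jb_i .
\]
Near $z$ we also have $a_j<c\,a_i$ and $b_i<c\,b_j$. Thus $a_j=b_i=0$ at all points of $\cH$ near $z$, contradicting $z\in F$.

Therefore all rows or all columns of $r$ have sum $1$. The entries then add up to $k$. No row or column sum exceeds $1$, so all of them equal $1$.
\end{proof}

\subsection{Ternary EQ computation}
We prove part~2 of Theorem~\ref{thm:class}.

{\em Sufficiency.} On three symbols, $H(a)+H(b)$ is at most $1$ at a terminal state with $Z=0$, and is $0$ at one with $Z=1$. So $W$ is at least the right side of \eqref{eq:value}. It suffices to give a protocol that leaves one bit of entropy whenever $X\ne Y$.

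If $p$ is uniform, Bob sends $Y$ and Alice returns $Z$, as in~\cite{RSP16}. The case of uniform $q$ is symmetric. Under \eqref{eq:family} we may assume by symmetry that $p_1\ge p_2=p_3$, and use the following protocol.

\noindent\rule{\linewidth}{0.5pt}\\
\textbf{Protocol 1: Non-uniform ternary EQ}\\
1. If $X=1$, Alice announces this with probability $1-p_2/p_1$. In all other cases she passes.\\
2. If she announced, Bob sends $Z$ and they stop. Otherwise he sends $Y$.\\
3. Alice sends $Z$.\\[-1ex]
\rule{\linewidth}{0.5pt}

After an announcement and $Z=0$, $Y$ is uniform on $\{2,3\}$. After a pass $X$ is uniform, so $Z=0$ leaves it uniform on two symbols. This proves tightness and \eqref{eq:value}.

{\em Necessity.} Assume $IC=W$. By Lemma~\ref{lem:ds}, $r_{i,i+1}=t$ and $r_{i,i-1}=1-t$ for some $t\in(0,1)$, with indices modulo $3$. Call two off-diagonal cells adjacent if they share a row or a column. The six cells form a cycle in which {\em forward} cells $(i,i+1)$ alternate with {\em backward} cells $(i,i-1)$. At a state $(a,b)$, give cell $(i,j)$ the {\em height}
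\[
h_{ij}=a_ib_j/r_{ij}.
\]
Every contact is a star or is of the form $(e_i,e_i)$. At a star, two adjacent cells have height $1$ and the others have height $0$. At $(e_i,e_i)$ all heights are $0$. We deduce two properties of every point of $\cH$.
\begin{enumerate}
\item[(i)] The forward heights and the backward heights have the same sum. Indeed, the difference is bilinear and vanishes on $\cT$.
\item[(ii)] No cell is strictly higher than both its neighbours. Indeed, if $l$ is the symbol other than $i$ and $j$, the test function
\[
\left(\frac{a_i}{r_{ij}}-\frac{a_l}{r_{lj}}\right)^{+}\left(\frac{b_j}{r_{ij}}-\frac{b_l}{r_{il}}\right)^{+}
\]
is positive exactly when $(i,j)$ is such a cell, and so it vanishes on $\cT$.
\end{enumerate}

Suppose $t\ne\frac12$, and consider any point of $\cH$ with full support. The product of the forward heights divided by the product of the backward heights is $((1-t)/t)^3\ne1$. By (ii), the largest height occurs at both a forward cell and a backward cell. Remove these two. The remaining forward pair and backward pair have equal sums and different products. The pair with the smaller product is strictly more spread out, so exactly one of the six cells is lowest.

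Let $(i,j)$ be the lowest cell at $(p,q)$. Let $F$ be the closed set of points of $\cH$ at which $h_{ij}$ is at most every other height. A point of $F$ with $h_{ij}>0$ has full support, so it is not a contact and $(i,j)$ is its only lowest cell. All nearby points of $\cH$ then lie in $F$. This contradicts Lemma~\ref{lem:local} with $\phi=h_{ij}$. Hence $t=\frac12$.

At $(p,q)$ the heights are now $2p_iq_j$, and by (ii) two adjacent cells have the same height. Exchanging the parties and relabelling if necessary, we get $q_2=q_3$. Property (i) becomes
\[
(p_2-p_3)(q_2-q_1)=0 .
\]
So $q$ is uniform or $p_2=p_3$. In the second case, if $p_1<\frac13$ and $q_1<\frac13$, then cell $(2,3)$ is strictly higher than its neighbours $(1,3)$ and $(2,1)$, contrary to (ii). Thus \eqref{eq:family} holds.\hfill$\square$

\subsection{Two bit EQ computation}
We prove Theorem~\ref{thm:four}. Here $k=4$, and $p$ and $q$ are uniform.

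{\em Lower bound.} Let $(a,b)$ be the final state of any protocol. Apply \eqref{eq:jensen} to $\sum_l\phi_{l,\tau}$ with $\frac14\le\tau<1$. Since $\Pr[Z=1]=\frac14$, the values \eqref{eq:values} give
\begin{equation}\label{eq:tail}
\E\Big[\mathbf 1_{Z=0}\sum_l(a_l+b_l-\tau)^+\Big]\ge\frac{(1-\tau)^2}{4\tau}.
\end{equation}
To turn this into a bound on entropy, define
\[
g(w)=\int_{1/2}^{2/3}(w-\tau)^+\,\frac{\log e}{\tau(1-\tau)}\,d\tau .
\]
Then $g(w)=0$ for $w\le\frac12$, and $g(1)=2-\log3$. The function $1-H_2$ and its derivative vanish at $\frac12$, and its second derivative is $\log e/(\tau(1-\tau))$. Taylor's formula therefore gives $g\le1-H_2$.

We claim that whenever $a$ and $b$ have disjoint supports,
\begin{equation}\label{eq:leaf}
H(a)+H(b)+\sum_l g(a_l+b_l)\le2 .
\end{equation}
The sum equals $g(\max a)+g(\max b)$. If both supports have at most two points, then $H(a)=H_2(\max a)\le1-g(\max a)$, and likewise for $b$. Otherwise we may assume that $a$ is a point mass and $b$ has three points. With $w=\max b$, we must show $H(b)+g(w)\le\log3$. This is clear for $w\le\frac12$. For $w>\frac12$ we use $H(b)\le H_2(w)+1-w$, which gives
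\[
H(b)+g(w)\le2-w<\tfrac32<\log3 .
\]

By \eqref{eq:cost}, \eqref{eq:leaf} and \eqref{eq:tail}, the cost of the protocol is at least
\begin{align*}
&4-\tfrac34\cdot2+\E\Big[\mathbf 1_{Z=0}\sum_lg(a_l+b_l)\Big]\\
&\qquad\ge\frac52+\frac{\log e}{4}\int_{1/2}^{2/3}\frac{1-\tau}{\tau^2}\,d\tau\\
&\qquad=2+\tfrac14\log3+\tfrac18\log e .
\end{align*}

{\em Upper bound.} In the protocol of~\cite{RSP16}, Alice names a random pair containing her input, and Bob may report that his input lies outside it. We keep these steps, but name the two symbols of the pair separately. The first is a noisy hint, and Bob may claim it before the second is sent.

\noindent\rule{\linewidth}{0.5pt}\\
\textbf{Protocol 2: Two bit EQ with a hint}\\
1. Alice sends a symbol $A$. It equals $X$ with probability $\frac49$, and each other symbol with probability $\frac5{27}$.\\
2. If $Y=A$, Bob announces this with probability $\frac34$; Alice then sends $Z$ and they stop. In all other cases he passes.\\
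3. Alice sends a symbol $B\ne A$. If $X\ne A$, then $B=X$. Otherwise $B$ is uniform on the other three symbols.\\
4. If $Y\notin\{A,B\}$, Bob announces this with probability $\frac34$, and they stop with $Z=0$. In all other cases he passes.\\
5. Alice sends $X$.\\
6. Bob sends $Z$.\\[-1ex]
\rule{\linewidth}{0.5pt}

After step 1, $X$ equals $A$ with probability $\frac49$ and is otherwise uniform on three symbols. After step 3, its law on $(A,B)$ is $(\frac49,\frac59)$. The probability that Bob passes twice and holds a given symbol is $\frac14$ for $B$, and $\frac1{16}$ for each of the other three.

No entropy remains when $Z=1$. The endings with $Z=0$ are listed below. In the third, $Y$ has law $(\frac23,\frac16,\frac16)$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Ending&Probability&$H(a)+H(b)$\\
\hline
Step 2&$5/48$&$\log3$\\
Step 4&$3/8$&$H_2(4/9)+1$\\
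Step 6, $X=A$&$1/6$&$\log3-1/3$\\
Step 6, $X=B$&$5/48$&$\log3$\\
\hline
\end{tabular}
\end{center}
The residual entropy is $\frac38(\log6+H_2(\frac49))-\frac1{18}=1.28545\ldots$. Subtracting it from $4$ gives the stated cost.\hfill$\square$

\subsection{EQ on four or more symbols}
We prove part~3 of Theorem~\ref{thm:class}. Let $k\ge4$ and suppose $IC=W$, so that $r$ is doubly stochastic. Let $\epsilon=r_{il}$ be its smallest off-diagonal entry. Put
\[
a=(1-\epsilon)e_i+\epsilon e_l,\qquad b_m=\frac{r_{im}}{1-\epsilon}\quad(m\ne i,l),
\]
and $b_i=b_l=0$. Row $i$ of $r$ has sum $1$, so $b$ is a distribution. The state $(a,b)$ is terminal. By the definition of $b$ and the minimality of $\epsilon$,
\begin{align*}
\textstyle\sum_mb_m\Lambda_{im}&=H(b)-\log(1-\epsilon),\\
\textstyle\sum_mb_m\Lambda_{lm}&\le-\log\epsilon .
\end{align*}
Hence $a\tr\Lambda b\le(1-\epsilon)H(b)+H(a)$, that is,
\[
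s(a,b)\le-\epsilon H(b).
\]
The support of $b$ has $k-2\ge2$ points, so $H(b)>0$. This contradicts the nonnegativity of the slack.\hfill$\square$

\section{Conclusion}
For EQ with independent inputs of full support, the Wyner bound gives the information complexity on two symbols and on the ternary families of Theorem~\ref{thm:class}, and nowhere else. For uniform two bit EQ, the interval $[2.5,2.75]$ shrinks to $[2.5765,2.7146]$. We have not determined the exact value, nor whether finitely many messages attain it. The classification does not cover dependent inputs or inputs with different supports.

\appendices
\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
Suppose there is no such point, and fix $0<\gamma<\max_F\phi$. The compact set $K=\{z\in F:\phi(z)\ge\gamma\}$ is disjoint from the closed set $\cT\cup\overline{\cH\setminus F}$. In the space of states, choose an open set $O\supseteq K$ whose closure is also disjoint from it. Then $\partial O\cap\cH\subseteq F\setminus K$. So the compact set $D=\{z\in\partial O:\phi(z)\ge\gamma\}$ does not meet $\cH$.

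For each $z\in D$, the definition of $\cH$ gives a test function that is positive at $z$ and nonpositive on $\cT$. Take the positive parts of finitely many of these, add them and multiply by a large constant. By compactness we obtain a test function $\rho\ge0$ that vanishes on $\cT$ and exceeds $\phi-\gamma$ on $D$. It then exceeds $\phi-\gamma$ on all of $\partial O$.

Let $\psi=\max(\phi-\gamma,\rho)$ on $O$, and $\psi=\rho$ elsewhere. Near each point of $\partial O$ we have $\psi=\rho$, so near every state $\psi$ agrees with a test function. Continuity and convexity along a segment are local properties, so $\psi$ is itself a test function. It vanishes on $\cT$ and is positive at the maximizer of $\phi$ on $F$. This contradicts $F\subseteq\cH$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:two}}
Suppose Alice speaks first. Let $\bar X$ be the row $f(X,\cdot)$. Replacing $X$ by $\bar X$ does not change $IC$, $W$ or the least two-message cost. Indeed, a transcript or auxiliary variable for $\bar X$ serves for $X$ at the same cost. One for $X$ serves for $\bar X$ at no greater cost, by sampling $X$ given $\bar X$ and using data processing. So we may assume that the rows of $f$ are distinct.

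Bob's reply does not change the conditional law of $X$. Every column of $f$ must therefore be constant on the support of that law after Alice's message, so her message determines $X$. It follows that the protocol in which she sends $X$ and he returns $Z$ is optimal.

Let $T_{xy}=\{y':f(x,y')=f(x,y)\}$. The residual entropy of this protocol is $U(p,q)$, where for vectors $a\ge0$ and $b>0$
\[
U(a,b)=\sum_{x,y}a_xb_y\log\frac{b(T_{xy})}{b_y}.
\]
The function $U$ is linear in $a$, and smooth and homogeneous of degree one in $b$. In this appendix, take $\Lambda_{xy}=\log(q(T_{xy})/q_y)$ and define $s$ by \eqref{eq:slack}. The gradient of $U(a,\cdot)$ at $q$ is $\Lambda\tr a$.

Let $(a,b)$ be any terminal state, and let $\delta,\epsilon>0$ be small. Alice raises a flag with probability $\delta a_X/p_X$. If she does, Bob raises a flag with probability $\epsilon b_Y/q_Y$. If both flags are raised, the state is $(a,b)$ and they stop. Otherwise Alice sends $X$ and Bob returns $Z$. The residual entropy of this protocol is
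\begin{align*}
&U(p-\delta a,q)+\delta\,U(a,q-\epsilon b)+\delta\epsilon\,(H(a)+H(b))\\
&\qquad=U(p,q)-\delta\epsilon\,s(a,b)+O(\epsilon^2).
\end{align*}
By optimality this is at most $U(p,q)$. Letting $\epsilon\to0$ gives $s(a,b)\ge0$.

Since this holds at every terminal state, $\Psi(pq\tr)\le p\tr\Lambda q=U(p,q)$. By \eqref{eq:cost} and \eqref{eq:wyner}, $W\ge IC$, and so the bound is tight.\hfill$\square$

\end{document}
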